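# Real and spurious persistence in global spectral clustering

Claude

*Autonomous unpublished manuscript*

**Global spectral clustering smooths the leading eigenspaces of a series of networks, and structure that survives between periods is read as a persistent community. How much smoothing can be applied before the method creates persistence by itself, and is that amount enough to be useful? We answer both questions for fixed-rank Laplacian smoothing, the objective underlying PisCES. The setting is a balanced dynamic block model on $n\to\infty$ nodes, with fixed numbers of communities and periods and with mean degree growing faster than $\log^4 n$. Measure the smoothing parameter in units of the spectral noise. Below $\pi/(2\pi+4)$, the persistence of the optimal eigenspaces gives a lower bound on their alignment with the true communities. Above this constant, every local optimum shows persistence on independent networks that have no communities. A second explicit constant, smaller whenever the labels are correlated in time, marks where the global optimum starts to detect communities too weak for static spectral clustering. Between the two constants the standard iteration, started from the static eigenvectors, misses these weak communities however long it is run.**

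community detection | dynamic networks | phase transitions | free probability

Methods for dynamic community detection often borrow strength across time by penalizing change. Liu, Choi, Xie, and Roeder (1), building on evolutionary spectral clustering (2), penalize the distance between consecutive spectral projections. Their method, PisCES, is used to separate lasting gene communities from transient ones. The feature of scientific interest is thus the same feature that the penalty rewards.

Existing theory addresses other questions. Convergence of the iteration is known under restrictions on the smoothing level (1, 3). Error bounds for a directed version account for smoothing through a bias term (4), and the related method of co-regularized spectral clustering (5) is consistent under sufficient signal (6). Sharp detection thresholds have been derived for dynamic block models (7) and for multiview spiked matrices, where purpose-built spectral methods attain them (8, 9). Those thresholds describe the information in the data, and do not determine what a nonconvex penalty does with the noise. To our knowledge, no sharp threshold for spurious persistence has been given for this objective.

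We locate that threshold, together with the least smoothing that improves on the static detection limit. Neither constant depends on the number of communities. The proofs rest on strong asymptotic freeness (10, 11). Their closest technical antecedents are Lehner's use of creation operators to compute norms (12) and its application to phase transitions in spiked matrices (13). The additional ingredient here is a sharp inequality that bounds the overlap of consecutive subspaces by the spectral fit given up to obtain it.

> **Significance**
>
> A method that favors lasting communities may report them when none exist. For a standard spectral smoothing objective applied to large block-model networks, we find the exact penalty at which this begins. We also identify a range of smaller penalties in which the optimal solution finds real communities that static spectral clustering misses, although the usual algorithm does not reach that solution.

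## Methods

**Laplacian Smoothing.** Given adjacency matrices $A_1,\dots,A_T$ with degree matrices $D_t$, put $L_t=D_t^{-1/2}A_tD_t^{-1/2}$ and $|L_t|=(L_t^2)^{1/2}$. Equation 10 of ref. 1 is the problem

$$\min\ \sum_{t=1}^T\big\||L_t|-\bar U_t\big\|_F^2+\alpha\sum_{t=1}^{T-1}\|\bar U_t-\bar U_{t+1}\|_F^2 \tag{1}$$

over orthogonal projections $\bar U_t$ of rank $K$. The associated iteration is

$$\bar U_t^{\ell+1}=\Pi_K\big(|L_t|+\alpha\bar U^\ell_{t-1}+\alpha\bar U^\ell_{t+1}\big),\qquad \bar U^0_t=\Pi_K(|L_t|). \tag{2}$$

Here $\Pi_K$ projects onto $K$ leading eigenvectors, ties are broken arbitrarily, and terms with time index $0$ or $T+1$ are omitted. We call $\bar U^0$ the *static solution*. A feasible sequence is *admissible* if its objective value is no larger than that of $\bar U^0$. In particular, global minimizers are admissible.

**Model.** We use a version of the dynamic degree-corrected block model of ref. 1 whose parameters are constant in time. Fix $K\ge2$, $T\ge2$, $r\in[0,1]$, and $\lambda\in\mathbb R$, and write $k=K-1$ and $\rho=1-r$.

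The labels of different nodes are independent. The label $z_{1i}$ is uniform on $\{1,\dots,K\}$, and at each step it is redrawn uniformly with probability $r$. Given the labels, all edges are independent, with

$$\Pr([A_t]_{ij}=1\mid z)=p\,\psi_i\psi_j\big[1+\lambda\sigma(K\mathbf 1\{z_{ti}=z_{tj}\}-1)\big],\qquad \sigma=\sqrt{\frac{1-p}{np}},$$

for $i<j$. We assume throughout that:

- $p=p_n$ is bounded away from 1, and $np/\log^4n\to\infty$;
- the $\psi_i$ are deterministic, average to 1, and are bounded away from $0$ and $\infty$;
- either all $\psi_i=1$, or $p\to0$.

The static spectral threshold is $|\lambda|=1$. When $\lambda=0$, the networks are independent and have no communities. We take

$$\alpha=a\sigma,\qquad a\ge0\text{ fixed},$$

and write "whp" for "with probability tending to one as $n\to\infty$."

**Persistence and Alignment.** Choose $\chi_1,\dots,\chi_K\in\mathbb R^k$ with $\chi_b^\top\chi_c=K\mathbf 1\{b=c\}-1$. Let $Z_t$ be the $n\times k$ matrix with rows $\sqrt{\psi_i/n}\,\chi_{z_{ti}}^\top$. Its columns are asymptotically orthonormal contrasts between the true communities. Define

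$$\operatorname{Pers}=\frac1{k(T-1)}\sum_{t<T}(\operatorname{tr}\bar U_t\bar U_{t+1}-1),\qquad
\operatorname{Align}=\frac1{kT}\sum_t\operatorname{tr}Z_t^\top\bar U_tZ_t .$$

Subtracting 1 removes the degree direction, which all periods share. Persistence is observable, and up to an affine change it is the penalty in Eq. **1**. Alignment measures accuracy and is not observable.

## Results

The two critical values of $a$ are

$$a_*=\frac1{2+4/\pi}\approx0.3055,\qquad a_0=\frac{1}{2+4/\pi+4\rho^2\cos\frac{\pi}{T+1}}.$$

**Spurious Persistence.** Theorem 1, proved in *SI Appendix*, section S3, shows that persistence is evidence of real structure below $a_*$ and that this fails above $a_*$.

**Theorem 1.** *(i) Let $a<a_*$, and let $\lambda$ and $r$ be arbitrary. Uniformly over admissible sequences,*

$$\big(1-\sqrt{a/a_*}\big)^2\operatorname{Pers}\le\rho^2\operatorname{Align}+o_P(1).$$

*In particular, $\operatorname{Pers}=o_P(1)$ if $r=1$ or $\lambda=0$.*

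*(ii) Let $a>a_*$ and $\lambda=0$. There is $c>0$ such that whp every local minimizer of Eq. **1** has $\operatorname{Pers}\ge c$.*

**Detection Below the Static Threshold.** A penalty too weak to create persistence can still reveal communities. Theorem 2 is proved in section S4.

**Theorem 2.** *(i) If $a<a_0$ and $|\lambda|\le1$, then $\operatorname{Align}=o_P(1)$ uniformly over admissible sequences.*

*(ii) If $a_0<a\le a_*$, there is $\lambda_0<1$ with the following property. For each $\lambda$ with $\lambda_0\le|\lambda|\le1$, there is $c>0$ such that whp every global minimizer has $\operatorname{Align}\ge c$.*

*(iii) If $a<a_*$ and $\lambda^2\le2/(\pi+2)$, then $\operatorname{Align}=o_P(1)$ uniformly over admissible sequences, whatever the values of $T$ and $r$.*

The window $a_0<a<a_*$ is nonempty whenever $r<1$. For scale, take $n=500$, $p=0.12$, $T=10$, and $r=0.1$, which is close to the simulations of ref. 1. The asymptotic formulas then give $0.019<\alpha<0.037$.

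Part (iii) limits what can be gained within the window. When $r=0$, summing the networks lowers the spectral threshold to $\lambda^2=1/T$. Smoothing with $a<a_*$ never passes $2/(\pi+2)\approx0.389$.

**Behavior of the Iteration.** Theorem 3, proved in section S5, shows that the gain in Theorem 2(ii) is unavailable to Eq. **2**.

**Theorem 3.** *If $a<a_*$ and $|\lambda|<1$, the iterates of Eq. **2** satisfy*

$$\sup_{\ell\ge0}\Big(|\operatorname{Pers}(\bar U^\ell)|+\operatorname{Align}(\bar U^\ell)\Big)=o_P(1).$$

Thus, for $a_0<a<a_*$ and $\lambda_0\le|\lambda|<1$, whp the iteration does not converge to a global minimizer.

**Intuition.** Take two pure-noise networks with leading nontrivial eigenvectors $v_1$ and $v_2$, and put $g=1+2/\pi$. The cheapest way to give $v_1$ a small inner product $\theta$ with $v_2$ costs $\theta^2/g$ in fit, in units of $\sigma$, and earns $a\theta^2$. This pays when $a>1/g$, the usual threshold for an independent rank-one perturbation (14).

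In Eq. **1**, however, both vectors can move. The two tilts add, so a cost of $2\theta^2/g$ earns $4a\theta^2$. This feedback halves the threshold to $a_*=1/(2g)$.

At $\lambda=1$, an inner product $m$ with the true contrast costs only about $m^4/4$. It creates an overlap $\rho m^2$ between periods, whose reward is also of order $m^4$. Balancing the two effects along the chain gives $a_0$.

## Discussion

In this model, the amount of smoothing that is safe shrinks like the inverse square root of the degree. A value of $\alpha$ that is harmless for small networks can therefore create persistence in larger ones of the same density. Theorem 1 gives an explicit cap, $\alpha<a_*\sigma$, that depends only on size and density.

The results are asymptotic and concern the smoothed projections before $K$-means is applied. They treat fixed $K$, and do not cover the adaptive model order or cross-validation steps of PisCES, or networks built from correlations. Above $a_*$, we prove that all local minimizers are spuriously persistent under the null, but not that Eq. **2** must converge to one. Theorem 3 concerns one algorithm and one initialization, so a better start may realize the gain in Theorem 2.

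## References

1. Liu F, Choi D, Xie L, Roeder K (2018) Global spectral clustering in dynamic networks. *Proc Natl Acad Sci USA* 115:927–932.
2. Chi Y, Song X, Zhou D, Hino K, Tseng BL (2007) Evolutionary spectral clustering by incorporating temporal smoothness. *Proc 13th ACM SIGKDD*, pp 153–162.
3. Huang M, Su W, Wu S, Guo X, Zhang H (2026) Multilayer-dynamic network clustering with application to world trade data. arXiv:2607.05770.
4. Kim Y, Baek C (2026) Latent community paths in VAR-type models via dynamic directed spectral co-clustering. arXiv:2604.12563.
5. Kumar A, Rai P, Daumé H (2011) Co-regularized multi-view spectral clustering. *Adv Neural Inf Process Syst* 24.
6. Paul S, Chen Y (2020) Spectral and matrix factorization methods for consistent community detection in multi-layer networks. *Ann Stat* 48:230–250.
7. Ghasemian A, Zhang P, Clauset A, Moore C, Peel L (2016) Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Phys Rev X* 6:031005.
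8. Yang X, Sen S, Lu YM (2026) Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.
9. Du H, Hu H, Lepsveridze S (2026) Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
10. Haagerup U, Thorbjørnsen S (2005) A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann Math* 162:711–775.
11. Brailovskaya T, van Handel R (2024) Universality and sharp matrix concentration inequalities. *Geom Funct Anal* 34; arXiv:2201.05142.
12. Lehner F (1999) Computing norms of free operators with matrix coefficients. *Am J Math* 121:453–486.
13. Bandeira AS, Cipolloni G, Schröder D, van Handel R (2024) Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.
14. Benaych-Georges F, Nadakuditi RR (2011) The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv Math* 227:494–521.
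15. Dixmier J (1977) *C\*-Algebras* (North-Holland, Amsterdam).

## SI Appendix

### S1. The limiting model

Let $u=(\sqrt{\psi_i/n})_i$ and $Q=I-uu^\top$. Let $u_t$ be the unit vector in the direction of $D_t^{1/2}\mathbf 1$, so that $L_tu_t=u_t$. Put

$$N_t=\frac{L_t-u_tu_t^\top}{\sigma},\qquad [W_t]_{ij}=\frac{[A_t]_{ij}-\mathbb E([A_t]_{ij}\mid z)}{\sigma np\sqrt{\psi_i\psi_j}}.$$

Then $|L_t|=u_tu_t^\top+\sigma|N_t|$.

Let $\mathcal F$ be the full Fock space over $\mathbb C^T$, with vacuum $\Omega$ and creation operators $C_1,\dots,C_T$. These are isometries with mutually orthogonal ranges, and $C_t^*\Omega=0$. The operators $s_t=C_t+C_t^*$ form a free semicircular family. Every word in the $C_t$ applied to $\Omega$ equals a real polynomial in the $s_t$ applied to $\Omega$.

We use two published results.

**Fact A** (ref. 11, Theorem 3.25, bounded case). *Let $W_1,\dots,W_T$ be independent symmetric $n\times n$ matrices, each a sum of independent centered symmetric matrices with norms uniformly $o(\log^{-2}n)$. Suppose that $\|\mathbb EW_t^2-I\|\to0$ and that the covariance matrix of the entries of $W_t$ has norm $o(\log^{-3}n)$. Then $\|\Gamma(W)\|\to\|\Gamma(s)\|$ almost surely for every noncommutative polynomial $\Gamma$.*

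**Fact B** (ref. 15, Proposition 2.10.2). *Let $\mathcal A\subset\mathcal B$ be $C^*$-algebras with the same unit. Every unital representation of $\mathcal A$ is a subrepresentation of the restriction of a unital representation of $\mathcal B$.*

**Lemma S1.** *The following hold in probability.*

*(a) $\|\Gamma(W)\|\to\|\Gamma(s)\|$ for every polynomial $\Gamma$.*

*(b) $x^\top\Gamma(W)y-\langle\Omega,\Gamma(s)\Omega\rangle x^\top y\to0$, when $x$ and $y$ are chosen among $u$ and the columns of the $Z_t$.*

*(c) $Z_t^\top Z_{t'}\to\rho^{|t-t'|}I_k$ and $Z_t^\top u\to0$.*

*(d) $\|u_t-u\|\to0$ and $\|N_t-Q(W_t+\lambda Z_tZ_t^\top)Q\|\to0$.*

*Proof.* Condition on the labels. The entries of $W_t$ above the diagonal are independent and centered. Uniformly, they are $O((np)^{-1/2})$ and have variance $(1+o(1))/n$. Fact A gives (a).

For (b), expand a monomial of degree $m$ over walks, regarding edges from different periods as distinct. A walk contributes to the mean only if each edge is used at least twice. The entries of $x$ and $y$ are $O(n^{-1/2})$, so walks with $v$ vertices and $e$ distinct edges contribute

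$$O\big(n^{v-1-e}(np)^{-(m-2e)/2}\big).$$

Since $v\le e+1$, only trees with each edge used exactly twice survive. These walks are closed, and their shapes are the noncrossing pairings that match equal periods. Their number is the semicircular moment, which gives the stated mean. A pair of walks contributes to the variance only if they share an edge and together use each edge at least twice. Their union is then connected, and the contribution is $O(n^{v-2-e})=O(1/n)$.

Part (c) is the law of large numbers, because $\chi_{z_{ti}}$ has mean zero and covariance $I_k$, and $\mathbb E(\chi_{z_{t+1,i}}\mid z_{ti})=\rho\chi_{z_{ti}}$.

For (d), put $\delta=\sqrt{\log n/(np)}$ and $\Delta=\operatorname{diag}\big(\sqrt{np\psi_i/[D_t]_{ii}}\big)$. Bernstein's inequality gives $\|\Delta-I\|=O(\delta)$ whp, and hence $\|u_t-u\|=O(\delta)$. In operator norm,

$$L_t=\Delta\big(uu^\top+\sigma\lambda Z_tZ_t^\top+\sigma W_t+O(1/n)\big)\Delta .$$

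Compress to $u_t^\perp$ and divide by $\sigma$. The first term contributes $O(\delta^2/\sigma)=o(1)$ and the last $O(1/(n\sigma))=o(1)$. Since $\|W_t\|=O_P(1)$, (d) follows. ∎

**Removing the randomness.** Call a deterministic sequence of realizations with $n\to\infty$ *regular* if all limits in Lemma S1 hold along it. Countably many polynomials suffice to check this. List the resulting limits, and let $G_{n,j}$ be the event that the first $j$ hold within $1/j$. For each $j$, $\Pr(G_{n,j})\to1$. Moreover, realizations chosen from $G_{n_j,j}$ with $n_j\ge j$ form a regular sequence.

Fix a free ultrafilter, and take all subsequent limits along it. Suppose a quantity has a positive limit on every regular sequence. Then, for some $j$, it is at least $1/j$ on $G_{n,j}$ for all $n\ge j$, since otherwise the exceptions would form a regular sequence. Likewise, a quantity whose limits are all nonpositive is at most $o_P(1)$. The projections may be selected arbitrarily in each realization, so these conclusions are uniform over them. It therefore suffices to work on one arbitrary regular sequence.

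Let $\mathcal H$ be the Hilbert ultraproduct of the spaces $\mathbb C^n$. Bounded sequences of vectors and matrices define vectors and operators on $\mathcal H$, which we denote by the same letters. This passage preserves inner products and continuous functional calculus. A vector is *real* if it has a real representing sequence. Finite real orthonormal systems lift to orthonormal systems in $\mathbb R^n$ by Gram–Schmidt.

**Lemma S2.** *There are a Hilbert space $\mathcal K\supset\mathcal H\ominus u$ and isometries $S_1,\dots,S_T$ on $\mathcal K$, with mutually orthogonal ranges and $S_t^*Z_{t'}=0$ for all $t,t'$, such that $\mathcal H\ominus u$ reduces*

$$S_t+S_t^*+\lambda Z_tZ_t^* \tag{S1}$$

*and the restriction is $N_t$. Words in the $S_t$ applied to columns of the $Z_{t'}$ are real vectors of $\mathcal H\ominus u$.*

*Proof.* By Lemma S1(a), $s_t\mapsto W_t$ defines a representation of the unital $C^*$-algebra generated by the $s_t$. Let $\mathcal Z$ be the span of $u$ and the columns of all $Z_t$. By (b), the map $\Gamma(s)\Omega\otimes x\mapsto\Gamma(W)x$ identifies $\mathcal F\otimes\mathcal Z$ isometrically with a reducing subspace $\mathcal H_0$. On $\mathcal H_0$, define $S_t=C_t\otimes I$.

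Apply Fact B to the representation on $\mathcal H\ominus\mathcal H_0$, with $\mathcal B$ generated by the $C_t$. On the enlarged space, let $S_t$ be the image of $C_t$.

On the direct sum of the two spaces, the $S_t$ are isometries with orthogonal ranges, $S_t^*\mathcal Z=0$, and $S_t+S_t^*$ extends $W_t$. Their ranges lie in $\mathcal K:=u^\perp$. Restrict them to $\mathcal K$ and use (d). ∎

From now on $N_t$ denotes the operator in Eq. **S1**. Replacing $(S_t,\lambda)$ by $(-S_t,-\lambda)$ leaves $|N_t|$ unchanged, so we assume $\lambda\ge0$.

### S2. Loss and overlap inequalities

Let $\mu$ be the semicircle law on $[-2,2]$. Then

$$\int\frac{d\mu(x)}{2-|x|}=\frac1\pi\int_0^2\frac{2+x}{\sqrt{4-x^2}}\,dx=1+\frac2\pi=g .$$

Cutting off $(2-|x|)^{-1}$ near $\pm2$ and normalizing gives continuous real functions $f$ with

$$f(\pm2)=0,\qquad\int f\,d\mu=1,\qquad\int(2-|x|)f^2\,d\mu=1/g', \tag{S2}$$

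where $g'$ is as close to $g$ as desired.

Put $\eta=2$ if $\lambda\le1$, and $\eta=\lambda+1/\lambda$ otherwise. A *frame* is an isometry $\mathbb C^k\to\mathcal K$. It is *real* if its columns are real vectors of $\mathcal H\ominus u$. For frames $V_1,\dots,V_T$, define

$$\mathcal E_t=\operatorname{tr}V_t^*(\eta-|N_t|)V_t,\qquad M_t=Z_t^*V_t,$$
$$q_t=\|V_t^*V_{t+1}\|_F,\qquad m_t=\|M_t^*M_{t+1}\|_F .$$

We call $\mathcal E=\sum_t\mathcal E_t$ the *loss*, and write $\|q\|$ and $\|m\|$ for Euclidean norms. Finally, let

$$R_t=I-S_tS_t^*-Z_tZ_t^*,\qquad R^2=\sum_t\|R_tV_t\|_F^2 .$$

Each $R_t$ is an orthogonal projection.

**Lemma S3.** *For every $\lambda$, $\mathcal E_t\ge\|R_tV_t\|_F^2/g$. If $\lambda\le1$, then*

$$\mathcal E_t\ge\frac{\|R_tV_t\|_F^2}{g}+\max\Big\{\frac{1-\lambda^2}{2}\|M_t\|_F^2,\ \frac14\|M_t^*M_t\|_F^2\Big\}.$$

*Proof.* Extend the columns of $Z_t$ to an orthonormal basis of $\ker S_t^*$. Each basis vector $w$ generates a *chain*, the closed span of $w,S_tw,S_t^2w,\dots$. The chains are mutually orthogonal and reduce $N_t$. On their common orthogonal complement, $N_t$ has norm at most 2.

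On each chain, $N_t$ is a Jacobi matrix with off-diagonal entries 1. Its diagonal vanishes, except that the first entry is $\lambda$ when $w$ is a column of $Z_t$. In that case its norm is $\eta$. Otherwise its norm is 2 and the spectral measure of $w$ is $\mu$.

For a positive invertible operator $B$, Cauchy–Schwarz gives $B\succeq ww^*/\langle w,B^{-1}w\rangle$. Apply this to $B=y-|N_t|$, with $y>\eta$, on each chain of the second kind. This gives $y-|N_t|\succeq R_t/g$. Letting $y\downarrow\eta$ proves the first claim.

Now let $\lambda\le1$, and write $y=\gamma+1/\gamma$ with $\gamma>1$. For a column $w$ of $Z_t$, the Schur complement formula gives $\langle w,(y\mp N_t)^{-1}w\rangle=1/(\gamma\mp\lambda)$. Hence

$$\langle w,(y-|N_t|)^{-1}w\rangle\le\frac1{\gamma-\lambda}+\frac1{\gamma+\lambda}=\frac{2\gamma}{\gamma^2-\lambda^2}.$$

For a unit vector $x$ with $b=\|Z_t^*x\|^2$, it follows that

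$$\langle x,(2-|N_t|)x\rangle\ge\frac{\|R_tx\|^2}{g}+\frac{\gamma^2-\lambda^2}{2\gamma}\,b-(y-2).$$

As $y\downarrow2$, the last two terms tend to $(1-\lambda^2)b/2$. Alternatively, use

$$\frac{\gamma^2-\lambda^2}{2\gamma}\ge\tfrac12\sqrt{y^2-4}\ge\sqrt{y-2}$$

and, for $b>0$, choose $\sqrt{y-2}=b/2$. The last two terms are then at least $b^2/4$. Rotate the columns of $V_t$ so that $M_t^*M_t$ is diagonal, and sum each bound over the columns. ∎

**Lemma S4.** *There are numbers $d_t^\pm\ge0$ with $(d_t^+)^2+(d_t^-)^2=\|R_tV_t\|_F^2$ and*

$$q_t\le d_t^++d_{t+1}^-+\rho m_t. \tag{S3}$$

*Consequently,*

$$\|q\|\le\sqrt2R+\rho\|m\|\le\sqrt{\mathcal E/a_*}+\rho\|m\|. \tag{S4}$$

*Proof.* Let $\mathcal O$ be the orthogonal complement of the ranges of all $S_j$ and $Z_j$. Let $P_t$ project onto the span of $\mathcal O$ and the ranges with $j\le t$. Let $F_t$ project onto the span of the ranges with $j\ge t$.

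By Lemma S1(c), $P_tZ_j=\rho^{j-t}Z_t$ for $j\ge t$, and $F_tZ_j=\rho^{t-j}Z_t$ for $j\le t$. Evaluating on $\mathcal O$ and on each range therefore gives

$$R_t=(I-P_t)+(I-F_t),\qquad P_tF_{t+1}=\rho Z_tZ_{t+1}^* .$$

Set $d_t^+=\|(I-P_t)V_t\|_F$ and $d_t^-=\|(I-F_t)V_t\|_F$. The first identity gives the sum of their squares. By the second,

$$V_t^*V_{t+1}=V_t^*(I-P_t)V_{t+1}+V_t^*P_t(I-F_{t+1})V_{t+1}+\rho M_t^*M_{t+1},$$

which proves Eq. **S3**. Each $d_t^\pm$ occurs for at most one consecutive pair, so Minkowski's inequality and Lemma S3 give Eq. **S4**. ∎

For $0\le\beta<1$, define the real frame

$$\xi_t(\beta)=\sqrt{1-\beta^2}\sum_{j\ge0}\beta^jS_t^jZ_t .$$

Since $S_t^*\xi_t=\beta\xi_t$ and $|N_t|\succeq N_t$, its loss satisfies

$$\mathcal E_t\le k\big[\eta-2\beta-\lambda(1-\beta^2)\big]. \tag{S5}$$

Letting $\beta\uparrow1$ if $\lambda\le1$, or taking $\beta=1/\lambda$ otherwise, shows that $\mathcal E_t$ has infimum zero over real frames.

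Define the limiting objective

$$\Phi(V)=a\|q\|^2-\mathcal E .$$

**Lemma S5.** *The limit of admissible sequences has the form $\bar U_t=uu^*+V_tV_t^*$, with real frames satisfying $\Phi(V)\ge0$, and*

$$\operatorname{Pers}\to\frac{\|q\|^2}{k(T-1)},\qquad\operatorname{Align}\to\frac{\sum_t\|M_t\|_F^2}{kT}.$$

*The static solution has limiting loss zero. Limits of global minimizers maximize $\Phi$ over real frames.*

*Proof.* Eq. **1** is equivalent to maximizing

$$\Phi_n=a\sum_{t<T}(\operatorname{tr}\bar U_t\bar U_{t+1}-1)-\sum_t(k\eta-\operatorname{tr}|N_t|\bar U_t)-\frac1\sigma\sum_t(1-u_t^\top\bar U_tu_t). \tag{S6}$$

Given real frames $V$, lift them and let $\bar U_t$ project onto the span of $u_t$ and the lift of $V_t$. Then $\Phi_n\to\Phi(V)$.

For large $n$, the static projection contains $u_t$ and maximizes $\operatorname{tr}|N_t|\bar U_t$ among projections that do. By Eq. **S5** its limiting loss is zero, so its limiting value of $\Phi_n$ is nonnegative.

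The first two sums in Eq. **S6** are bounded. Admissibility therefore forces $1-u_t^\top\bar U_tu_t=O(\sigma)$. Each limit is thus a real rank-$K$ projection fixing $u$, which gives the stated form and the limits of Pers and Align. The last sum in Eq. **S6** is nonnegative, so $0\le\lim\Phi_n\le\Phi(V)$. Comparison with the lifted frames proves the final claim. ∎

### S3. Proof of Theorem 1

**Part (i).** Lemma S5 gives $\mathcal E\le a\|q\|^2$. By Eq. **S4**,

$$\big(1-\sqrt{a/a_*}\big)\|q\|\le\rho\|m\|.$$

Each $M_t$ is a contraction, so $m_t\le\min(\|M_t\|_F,\|M_{t+1}\|_F)$. Choose a time at which $\|M_t\|_F$ is largest, and bound each $m_t$ using the endpoint farther from that time. This gives $\|m\|^2\le(1-1/T)\sum_t\|M_t\|_F^2$, and the inequality follows.

If $r=1$, then $\rho=0$ and hence $q=0$. If $\lambda=0$, the law of the networks does not depend on $r$, so we may take $r=1$.

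**Part (ii).** A local maximum of a linear function on rank-$K$ projections is a global maximum. Thus, at a local minimizer of Eq. **1**, each $\bar U_t$ is a leading eigenprojection of

$$|L_t|+\alpha\bar U_{t-1}+\alpha\bar U_{t+1}=u_tu_t^\top+O(\sigma).$$

It contains the top eigenvector $\tilde u_t=u_t+O(\sigma)$. Write $\bar U_t=\tilde u_t\tilde u_t^\top+V_tV_t^\top$. For any projections containing the $\tilde u_t$, the last term of Eq. **S6** is $O(\sigma)$, so $\Phi_n\to\Phi$.

Suppose that $q=0$ in the limit. Replacing one $\bar U_t$ by its static value cannot increase $\Phi_n$. In the limit it raises $\Phi$ by at least $\mathcal E_t$, so every $\mathcal E_t=0$. Hence $|N_t|V_t=2V_t$. By Lemma S3, $R_tV_t=0$ and $M_t=0$, so the columns of $V_t$ lie in the range of $S_t$.

Let $v_1,v_2$ be the first columns of $V_1,V_2$. Since $v_2\in\ker S_1^*$, its spectral measure under $N_1$ is $\mu$. The same holds with the indices exchanged. Choose $f$ as in Eq. **S2** with $2ag'>1$, and set

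$$v_1'=f(N_1)v_2,\qquad v_2'=f(N_2)v_1 .$$

These are real vectors of $\mathcal H\ominus u$ with a common norm $\nu$. Since $f(N_t)V_t=0$, the vector $v_t'$ is orthogonal to the columns of $V_t$. For $t=1,2$, replace $v_t$ by

$$\cos(\nu\theta)\,v_t+\nu^{-1}\sin(\nu\theta)\,v_t' .$$

Each replacement adds $\theta^2/g'+O(\theta^4)$ to the loss, and the two new columns have inner product $2\theta+O(\theta^2)$. Therefore

$$\Phi(0)=0,\qquad\Phi(\theta)\ge(4a-2/g')\theta^2-O(|\theta|^3),$$

and $\Phi''(0)>0$.

Lift $v'_t$ to vectors of norm $\nu$ orthogonal to the range of $\bar U_t$, and make the same rotation at finite $n$. Then $\Phi_n(\theta)$ is a trigonometric polynomial in $\nu\theta$ of degree at most four, and it converges pointwise to $\Phi(\theta)$. Its coefficients converge too, so $\lim\Phi_n''(0)>0$. This contradicts local optimality. The limiting persistence is therefore positive on every regular sequence. ∎

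### S4. Proof of Theorem 2

Write $c_T=\cos(\pi/(T+1))$. The path on $T$ vertices has largest adjacency eigenvalue $2c_T$, with eigenvector $\omega_t=\sin(\pi t/(T+1))$.

**Part (i).** Put $w_t=\|M_t^*M_t\|_F$. Then

$$m_t^2=\operatorname{tr}(M_tM_t^*M_{t+1}M_{t+1}^*)\le w_tw_{t+1},$$

so $\|m\|^2\le c_T\|w\|^2$. Eq. **S4**, Cauchy–Schwarz, and Lemma S3 give

$$\|q\|^2\le(2g+4\rho^2c_T)\Big(\frac{R^2}{g}+\frac{\|w\|^2}{4}\Big)\le\frac{\mathcal E}{a_0}.$$

Thus $0\le\Phi\le(a/a_0-1)\mathcal E$. Hence $\mathcal E=0$, and every $M_t=0$ by Lemma S3.

**Part (ii).** If every $M_t=0$, then Eq. **S4** and $a\le a_*$ give $\Phi\le0$. By Lemma S5, it suffices to construct real frames with $\Phi>0$. The hypothesis $a_0<a_*$ implies $\rho>0$.

First let $\lambda=1$. Choose $f$ as in Eq. **S2** so that $B=2g'+4\rho^2c_T$ satisfies $aB>1$. For small $\varepsilon>0$, put

$$\beta_t=\sqrt{1-\varepsilon\omega_t},\qquad\xi_t=\xi_t(\beta_t),\qquad\zeta_t=S_t\xi_t,$$

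so that $\xi_t=\sqrt{\varepsilon\omega_t}\,Z_t+\beta_t\zeta_t$. Let $h=g'/(4\rho c_T)$ and $h_t=\varepsilon h\sqrt{\omega_t\omega_{t+1}}$, with $h_0=h_T=0$. Define

$$\tilde V_t=\xi_t+f(N_t)\big(h_{t-1}\zeta_{t-1}+h_t\zeta_{t+1}\big).$$

The columns of $Z_t$, $\zeta_{t-1}$, and $\zeta_{t+1}$ are orthonormal vectors in $\ker S_t^*$. They generate orthogonal chains, and the columns of $\zeta_{t\pm1}$ have spectral measure $\mu$ under $N_t$. Thus $\tilde V_t^*\tilde V_t=(1+O(\varepsilon^2))I$, and rescaling gives a real frame $V_t$. By Eqs. **S2** and **S5**,

$$\mathcal E_t\le k\Big[\frac{\varepsilon^2\omega_t^2}{4}+\frac{h_{t-1}^2+h_t^2}{g'}\Big]+O(\varepsilon^3).$$

Because $\int f\,d\mu=1$, the columns of $f(N_t)\zeta_{t\pm1}-\zeta_{t\pm1}$ lie in the range of $S_t$. That range is orthogonal to $\xi_j$ for $j\ne t$. Hence

$$\begin{aligned}V_t^*V_{t+1}&=\big[\rho\varepsilon\sqrt{\omega_t\omega_{t+1}}+h_t(\beta_t+\beta_{t+1})\big]I+O(\varepsilon^2)\\&=\varepsilon\sqrt{\omega_t\omega_{t+1}}\,(\rho+2h)I+O(\varepsilon^2).\end{aligned}$$

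Using $\sum_t\omega_t\omega_{t+1}=c_T\sum_t\omega_t^2$, we obtain

$$\Phi\ge k\varepsilon^2\Big[a(\rho+2h)^2-\frac1{4c_T}-\frac{2h^2}{g'}\Big]\sum_{t<T}\omega_t\omega_{t+1}-O(\varepsilon^3).$$

The bracket equals $B(aB-1)/(16\rho^2c_T^2)>0$. Fix $\varepsilon$ small enough that the right side is positive. None of these constants depends on the regular sequence.

For $\lambda<1$, build the same frames from $S_t+S_t^*+Z_tZ_t^*$, which is within $1-\lambda$ of $N_t$ in norm. The absolute value is uniformly norm-continuous on bounded sets of self-adjoint operators. Thus $\Phi>0$ persists for all $\lambda$ in some interval $[\lambda_0,1]$ with $\lambda_0<1$.

**Part (iii).** Let $J=I-\sum_jS_jS_j^*$ and $H_t=J/2+\sum_{j\le t}S_jS_j^*$. Splitting $I=(I-H_t)+H_t$ gives

$$q_t^2\le2\|(I-H_t)V_t\|_F^2+2\|H_tV_{t+1}\|_F^2 .$$

Since $J\succeq Z_tZ_t^*$,

$$H_{t-1}^2+(I-H_t)^2=R_t+Z_tZ_t^*-J/2\preceq R_t+Z_tZ_t^*/2 .$$

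Therefore $\|q\|^2\le2R^2+\sum_t\|M_t\|_F^2$. The hypothesis on $\lambda$ says that $g(1-\lambda^2)\ge1$, so Lemma S3 bounds this by $2g\mathcal E=\mathcal E/a_*$. As in part (i), $\Phi\ge0$ forces $\mathcal E=0$ and every $M_t=0$. ∎

### S5. Proof of Theorem 3

We first establish two properties of frames with $\Phi\ge0$.

*(a) There is $\varepsilon_0>0$ such that $\mathcal E\notin(0,\varepsilon_0]$.* By Lemma S3,

$$\|m\|\le\sum_{t<T}\|M_t\|_F\|M_{t+1}\|_F\le\sum_t\|M_t\|_F^2\le\frac{2\mathcal E}{1-\lambda^2}.$$

Eq. **S4** then gives $\Phi\le(a/a_*-1)\mathcal E+O(\mathcal E^{3/2})$, which is negative for small positive $\mathcal E$.

*(b) If $\mathcal E_t=0$ for all $t$ of one parity, then $\mathcal E=0$.* At those times $M_t=0$ and $d_t^\pm=0$. Every consecutive pair contains such a time, so only one term survives in Eq. **S3**. Hence $\|q\|^2\le R^2\le g\mathcal E$ and $0\le\Phi\le(ag-1)\mathcal E$, where $ag<1$.

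Now fix $e\in\{0,1\}$, put $\bar U^{-1}=\bar U^0$, and interleave the iterates:

$$Y_t^\ell=\begin{cases}\bar U_t^\ell,&t+\ell\equiv e\pmod2,\\ \bar U_t^{\ell-1},&\text{otherwise.}\end{cases}$$

The step from $Y^\ell$ to $Y^{\ell+1}$ minimizes Eq. **1** exactly over the times of one parity and leaves the others fixed. Since $Y^0=\bar U^0$, every $Y^\ell$ is admissible. Define its loss at finite $n$ to be $\sum_t(2k-\operatorname{tr}|N_t|Y_t^\ell)$. For any choice of indices $\ell_n$, this converges to the loss of the limiting frames.

Suppose that some $Y^{\ell_n}$ has positive limiting loss, and choose $\varepsilon\in(0,\varepsilon_0]$ below that limit. The loss of $Y^0$ tends to zero. So, for $n$ in a set belonging to the ultrafilter, there is a first index $j_n\ge1$ at which the loss exceeds $\varepsilon$.

The limit of $Y^{j_n-1}$ has loss at most $\varepsilon$, and hence zero by (a). The limit of $Y^{j_n}$ agrees with it at the times of one parity, so its loss is zero by (b). But that loss is at least $\varepsilon$, a contradiction.

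Each $\bar U_t^{\ell_n}$ belongs to one of the two interleavings, so it has limiting loss zero. Lemma S3 gives $M_t=0$ for all $t$, and Eq. **S4** gives $q=0$. Since the indices $\ell_n$ were arbitrary, the conclusion is uniform in $\ell$. ∎
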